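# A nearly maximal feedrate exists under kinematic constraints up to order eight, but not of every order

Claude

*Autonomous unpublished manuscript*

**Abstract** Under confined feedrate and acceleration, one motion along a tool path is at least as fast as every other at every point. This property is lost under confined jerk, and we ask whether it is lost only by a constant factor. We consider rest-to-rest motions along a regular path, with a speed limit and with bounds on the time derivatives of orders $2,\dots,k$ of each axis. For $k\le 8$, which includes jerk and jounce, there is a feasible motion whose speed at every point is at least $1/C$ times that of every feasible motion. The constant $C$ is independent of the path, the bounds, and the number of axes. It is obtained by compactness and is not computed. For every $k\ge 91$, no such constant exists, even for analytic four-axis paths. Orders 9 to 90 remain open.

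**Keywords** Velocity planning · Parametric tool path · Jerk constraint · Jounce constraint · Maximal velocity curve · Uniformization

## 1 Introduction

Velocity planning for computer numerical control (CNC) machining assigns a speed to each point of a tool path. When only feedrate, chord error, and acceleration are confined, different points never compete: the pointwise supremum $V$ of all feasible speeds is itself feasible. Fan et al. [1] rely on this to replace the machining time by a sum of squared speeds and so obtain a linear program. They keep that objective under confined jerk, and remark that pointwise maximality is then unknown.

The exact property does fail under confined jerk (Section 2.1). This raises a quantitative question. *Can being fast at some places force a machine to be arbitrarily slower than necessary at others, or does one motion always come within a universal factor of $V$ everywhere?*

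Related work falls into three groups: order-theoretic results [2–5], optimization methods [6–9], and reparametrization theorems [10, 11].

In the first group, the greatest feasible speed under second-order constraints goes back to Bobrow et al. [2]. General versions were proved by Consolini et al. [3] and Spasojevic et al. [4]. The closest work on jerk is that of Chen and Ding [5]. They observe that the discretized feasible set is not closed under maxima, and they obtain a greatest element after dropping the upper jerk bounds and some constraints near axis reversals. They scale this element down to make it feasible, by a factor that depends on the instance and the grid.

In the second group, Pham and Pham [6] studied the structure of jerk-limited optima, and Wang et al. [7] gave a dynamic programming method that converges to stationary points. Consolini and Locatelli [8] found a convex relaxation that is exact under additional assumptions. Profiles with confined jounce, the fourth derivative, appear in [9]. These works do not compare one motion with all others at every point.

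In the third group, Laczkovich and Preiss [10] characterized the real functions that become $C^n$ after a change of variable, and Duda and Zajíček [11] treated $C^2$ parametrizations of curves. The issue there is the existence of one admissible parametrization, rather than of a nearly fastest one.

This paper shows that the answer depends on the order of the constraints. A universal factor exists through order eight (Theorem 2.1), and none exists from order 91 on (Theorem 2.2). To our knowledge, no path-independent factor was known even for jerk.

The difficulty is rigidity. Where the lower derivatives of an axis are large compared with its bounds, the axis moves almost as a polynomial in time, so a needless slowdown cannot be removed by a local change. We remove it by cutting and pasting the complex time planes of two motions, in the spirit of surgery in holomorphic dynamics [13]. This construction uses a divisibility property of small integers, and the counterexample exploits its failure for larger ones.

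Section 2 formulates the problem and the results. Section 3 shows how to switch from one motion to another. Section 4 proves the positive result, Section 5 gives the counterexample, and Section 6 concludes.

## 2 Kinematic constraints and the maximal velocity curve

In this section, we state the two theorems and fix the notation.

### 2.1 The problem and the results

Let $k\ge2$. The tool path $\eta=(\eta_1,\dots,\eta_d):[0,1]\to\mathbb R^d$ is of class $C^{k-1,1}$ and regular, that is, $\eta'\ne0$. For $k=3$ this includes regular $C^2$ cubic splines.

A *motion* is a nondecreasing $C^{k-1,1}$ function $x:\mathbb R\to[0,1]$ that equals 0 for all early times and 1 for all late times. Its speed $v_x(u)=x'(t)$, where $x(t)=u$, is a continuous function of $u$. The variable $q$ of [1] is $v_x^2$.

Given numbers $B_{ij}>0$ and a positive continuous function $h$, the motion is *feasible* if

$$v_x\le h,\qquad |(\eta_i\circ x)^{(j)}|\le B_{ij}\quad\text{a.e.}\quad(1\le i\le d,\ 2\le j\le k).\tag{1}$$

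The function $h$ represents the feedrate, chord error, and axis velocity bounds. The *maximal velocity curve* is

$$V(u)=\sup\{v_x(u):x\text{ is feasible}\}.$$

Any motion becomes feasible when slowed down enough. Hence $V>0$ on $(0,1)$ and $\int_0^1du/V<\infty$.

For $k\ge3$, $V$ need not be a feasible speed. Take two slow motions whose speeds are positive and cross transversally at $u=1/2$. Let $h$ majorize both speeds and equal their maximum near $1/2$. Then $V$ has a corner, whereas a feasible speed is $C^1$ wherever it is positive.

**Theorem 2.1** *There is an absolute constant $C$ such that, for $2\le k\le8$, every instance of (1) has a feasible motion $z$ with $v_z\ge V/C$ on $[0,1]$.*

This one motion is within a factor $C$ of the least possible time on every part of the path. It is also within a factor $C^2$ of the supremum of $\sum w_iq(u_i)$, for all grids and all weights $w_i\ge0$ at once.

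**Theorem 2.2** *For every $k\ge91$ and every $C$, there is an instance of (1) with an analytic four-axis path in which no feasible motion satisfies $v_z\ge V/C$ on the whole path. The speed limit can be taken to be a constant velocity bound on one axis.*

### 2.2 Notation

A *constraint* is a function $f=\eta_i/B_{ij}$ together with its order $j$. The letter $j$ always denotes the order of the constraint under discussion. Put

$$f_x=f\circ x,\qquad \|x\|=\max_f\|f_x^{(j)}\|_\infty^{1/j}.$$

The same notation is used for pieces of motions.

We write $A\lesssim B$ or $A=O(B)$ when the implied constant depends only on $k$ and on the constants in the hypotheses. For sequences of instances, it means that the constant does not depend on the index. The notation $A\asymp B$ means $A\lesssim B\lesssim A$. To prove Theorem 2.1 it suffices to find a motion with $\|z\|\lesssim1$ and $v_z\asymp V$, and then slow it down by a constant factor.

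An *arc* is a subinterval of $[0,1]$. Two motions are *equivalent* on an arc, written $z\sim x$, if $z=x\circ\varphi$ there with $\varphi'\asymp1$.

*Rescaling by $\rho$* replaces $x(t)$ by $x(\rho t)$, each $f$ by $\rho^{-j}f$, and $h$ by $\rho h$. It preserves $\|x\|$, feasibility, and ratios of speeds.

We use two standard inequalities on an interval $J$:

$$\sup_J|g^{(l)}|\lesssim |J|^{-l}\operatorname{osc}_Jg+|J|^{n-l}\sup_J|g^{(n)}|\qquad(1\le l\le n\le k),\tag{2}$$

$$\operatorname{osc}_Jg\gtrsim|J|^l\min_J|g^{(l)}|\qquad(1\le l<k).\tag{3}$$

The first follows from Taylor's formula and the equivalence of norms on polynomials. The second follows from the mean value theorem for finite differences.

The *multiplicity* of $g$ at $t$ is the least $l\ge1$ with $g^{(l)}(t)\ne0$.

## 3 Switching between two motions

In this section, we join two motions whose states differ by a bounded amount. Constraints of different orders act on different time scales. To respect all of them at once, we use a kernel of the kind found in Stein's extension operator [12].

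**Lemma 3.1** *Let $x,y$ be pieces of motions with $\|x\|,\|y\|\lesssim1$. Let $y=x\circ\theta$ on a time interval $I$, where $|I|\asymp1$ and $\theta'\asymp1$. Suppose that*

(i) *$\sup_{\theta(I)}|f_x'|\gtrsim1$ for some constraint $f$;*

(ii) *$f_y^{(l)}-f_x^{(l)}\circ\theta=O(1)$ on $I$ for every constraint $f$ and $1\le l<j$.*

*Then there is a piece of motion $z$ with $\|z\|\lesssim1$ that, up to time shifts, equals $x$ before the arc $y(I)$ and $y$ after it. On that arc, $z$ is equivalent to both. The same holds with $x$ and $y$ exchanged.*

*Proof* The hypotheses are symmetric, so one direction suffices.

*Step 1: the switching time.* For an interval $J$, let $b_j(J)$ be the maximum of $|f_x'|$ over $J$ and over the constraints of order $j$. Suppose $b=b_j(J)\gtrsim|J|^{j-1}$. By (2), all these constraints satisfy $|f_x^{(l)}|\lesssim b|J|^{1-l}$ on $J$ for $1\le l\le j$. Hence one of them has $|f_x'|\ge b/2$ on a subinterval of comparable length. To *treat* the order $j$ means to replace $J$ by the middle third of that subinterval. We record $b$ and the new length $r$.

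Start with $J=\theta(I)$ and treat the order in (i). Then repeat the following.

- If an untreated order has $b_j(J)\ge|J|^{j-1}$, treat it.
- Otherwise, if some untreated $b_j(J)$ is positive, shrink $J$ continuously towards a point where a corresponding $f_x'$ is nonzero. Stop shrinking when the previous case first applies.
- Otherwise stop, and put $r=0$ for the remaining orders.

Shift the times so that $0$ is the midpoint of the last $J$ and $\theta(0)=0$. The estimates of each treated order hold on $[-r,r]$.

Before the first continuous shrinking, $|J|\asymp1$. After it, all untreated orders have $b_j(J)\lesssim|J|^{j-1}$. Thus each order is of one of two types:

(A) $r\asymp1$ and $b\gtrsim1$;

(B) $b\asymp r^{j-1}$, or $r=0$.

The first order treated is of type A. For type B, Taylor's formula gives

$$|f_x^{(l)}(t)|\lesssim(r+|t|)^{j-l}\qquad(1\le l\le j).\tag{4}$$

*Step 2: bounds on $e(t)=\theta(t)-t$.* For each order, use the constraint with $|f_x'|\ge b/2$. By the chain rule,

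$$f_y^{(l)}-f_x^{(l)}\circ\theta=(f_x'\circ\theta)\,e^{(l)}+\cdots,\tag{5}$$

where each omitted term is a derivative of $f_x$ times a nonempty product of derivatives of $e$ of orders less than $l$.

For type A, the left side is $O(1)$ for $l\le j$. Induction on $l$ gives $e^{(l)}=O(1/b)$ for $1\le l\le j$ on an interval $|t|\le c$, with $c\asymp1$. In particular, $e''=O(1)$ there.

For type B with $r>0$, (2) gives $|f_y^{(l)}|\lesssim r^{j-l}$ on $|t|\le cr$. Then (5) gives $|e^{(l)}|\lesssim r^{1-l}$ there.

*Step 3: the transition.* Choose $\kappa\in C_c^\infty(1,2)$ with $\int a^l\kappa(a)\,da=1$ for $0\le l\le k-2$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 near 0 and to 0 for $t\le-\varepsilon$. For $t\le0$, define

$$\psi(0)=0,\qquad\psi'(t)=1+\chi(t)\int_1^2e'(at)\kappa(a)\,da.$$

Then $\psi'=1-\chi+\chi\,(\theta'(0)+O(\varepsilon))\asymp1$ for a small fixed $\varepsilon$. The derivatives of $\psi$ and $\theta$ at 0 agree through order $k-1$. So we may take $z=x\circ\psi$ for $t\le0$ and $z=y$ for $t\ge0$. It remains to bound $f_z^{(j)}$ on $[-\varepsilon,0]$.

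For type A, the derivatives of $\psi(t)-t$ through order $j$ are $O(1/b)$. Formula (5), with $\psi$ in place of $\theta$, gives $f_z^{(j)}=O(1)$.

For type B, we have $|\psi^{(l)}(t)|\lesssim(r+|t|)^{1-l}$ for $1\le l\le j$. When $2|t|\le cr$, this follows from Step 2. Otherwise, substitute $s=at$ and differentiate the kernel, using only $e'=O(1)$. By (4), every term in the chain rule for $f_z^{(j)}$ is then $O(1)$. □

## 4 Nearly maximal velocity under constraints of order at most eight

In this section, we prove Theorem 2.1. We first replace one slowdown by a milder one, then remove all slowdowns on a short arc, and finally join the short arcs.

### 4.1 Replacing a slowdown by a milder one

The next two lemmas concern sequences, and the index is suppressed. The first is a qualitative form of the Bernstein inequalities for algebraic functions; see [15].

**Lemma 4.1** *Let $s,t$ be holomorphic functions on a fixed plane domain $D$, where $t$ takes each value a bounded number of times. Let $P,Q,R,S$ be polynomials of bounded degree, with $R,S$ nonconstant and $S(s)=R(t)$. If $g=P(s)-Q(t)$ is $O(1)$ on a fixed nontrivial curve in $D$, then it is $O(1)$ on every compact subset of $D$.*

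*Proof* The pair $(s,t)$ maps $D$ into one irreducible component of the curve $S(s)=R(t)$. By Bézout's theorem, $g$ is constant or takes each value a bounded number of times.

Montel's theorem on quasi-normal families [14] states that every sequence of such functions has a subsequence converging locally uniformly off a finite set, either to a holomorphic function or to $\infty$. The bound on the curve excludes $\infty$, and the maximum principle deals with the finite set. □

**Lemma 4.2** *Let $k\le8$, and let $x,y$ be motions with $\|x\|,\|y\|\lesssim1$ and $x(0)=y(0)$. Subtract constants so that all constraints vanish at $x(0)$. Suppose that, for some constraint $f$ and some $M_0\gtrsim1$,*

$$f_x/M_0\to F,\qquad f_y/M_0\to G$$

*in $C^{j-1}$ near 0. Suppose that the multiplicities $n_0$ of $F$ and $m_0$ of $G$ at 0 satisfy $m_0<n_0<j$.*

*Then, along a subsequence, there is a motion $z$ with $\|z\|\lesssim1$ such that, for each small fixed $\varepsilon>0$, $z\sim y$ on $y([-\varepsilon,\varepsilon])$ and $z\sim x$ off this arc.*

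*Proof* *Step 1: polynomial models.* The derivatives $F'$ and $G'$ have no zeros in a punctured neighborhood of 0. The total variation of $f$ over an arc is the same along $x$ and along $y$. Therefore, on compact subsets of a small punctured neighborhood of 0,

$$y=x\circ\theta,\qquad\theta'\asymp1,\qquad\theta\to\theta_\infty.$$

Here $\theta_\infty$ preserves signs and $F\circ\theta_\infty=G$, so $|\theta_\infty(t)|\asymp|t|^{m_0/n_0}$. In particular, $x\sim y$ on the corresponding arcs, and the exact place where we switch does not affect the conclusion.

From now on, $f$ is an arbitrary constraint. It may vary with the index, so all bounds are uniform in $f$. Let $P_f,Q_f$ be the Taylor polynomials of $f_x,f_y$ at 0 of degree less than $j$. Let $M\gtrsim1$ be the largest absolute coefficient of all the $P_f$. Since $Q_f=P_f\circ\theta+O(1)$ on a segment, the coefficients of $Q_f$ are $O(M)$.

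If $M$ is bounded along a subsequence, apply Lemma 3.1 on both sides of 0, and we are done. So assume $M\to\infty$.

For a constraint attaining $M$, put $S=P_f/M$ and $R=Q_f/M$. Along a subsequence these converge to polynomials with $S_\infty\neq0$ and $R_\infty=S_\infty\circ\theta_\infty$. Their multiplicities $n$ and $m$ at 0 satisfy $1\le m<n\le7$. Comparing signs on both sides of 0 shows that

$$p=(n-m)/2$$

is an integer. After a common change of sign, the lowest coefficients of $S_\infty$ and $R_\infty$ are positive.

*Step 2: an approximate period.* On each compact annulus in a fixed small punctured disc, there are eventually univalent maps $a,b$, real and increasing on the real axis, with

$$S(a(\omega))=\omega^n,\qquad R(b(\omega))=\omega^m.$$

They converge to univalent maps of the whole disc that fix 0. Put

$$A(\zeta)=P_f(a(e^{\zeta/n})),\qquad B(\zeta)=Q_f(b(e^{\zeta/m})).$$

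The following estimates hold on compact subsets of a fixed half-plane $\operatorname{Re}\zeta<\zeta_0$. Since $S\circ\theta=R+O(1/M)$ and $|S'|\asymp1$ at the points concerned,

$$\theta(b(\pm e^{\zeta/m}))=a(\pm e^{\zeta/n})+O(1/M)\qquad(\zeta\text{ real}).\tag{6}$$

As $P_f'=O(M)$, both $A(\zeta)-B(\zeta)$ and $A(\zeta+\pi in)-B(\zeta+\pi im)$ are $O(1)$ for real $\zeta$. Lemma 4.1 extends these bounds to complex $\zeta$. Consequently,

$$A(\zeta)=B(\zeta)+O(1),\qquad B(\zeta+2\pi ip)=B(\zeta)+O(1).\tag{7}$$

*Step 3: a connecting annulus.* Let

$$\sigma(w)=\lambda w^m(1+w^2)^p,\qquad\Omega=\{1/\Lambda\le|w|\le\Lambda\}.$$

Fix $\Lambda$ so large that $\sigma^{1/n}$ is univalent for $|w|>\Lambda/2$ and $\sigma^{1/m}$ is univalent for $|w|<2/\Lambda$. On the real axis, both roots are given the sign of $w$. Then fix a sufficiently small $\lambda>0$, and put

$$\alpha=a(\sigma^{1/n}),\qquad\beta=b(\sigma^{1/m}).$$

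Both maps are holomorphic near the two real segments of $\Omega$, on which their derivatives are $\asymp1$. Moreover, $\alpha$ is univalent near the outer circle and $\beta$ near the inner circle. We need a single-valued holomorphic function $H$ with

$$H=P_f\circ\alpha+O(1),\qquad H=Q_f\circ\beta+O(1)\tag{8}$$

on fixed neighborhoods of the respective circle and the two segments.

The possible pairs $(n,m)$ are

$$(3,1),\ (5,1),\ (7,1),\ (4,2),\ (6,2),\ (5,3),\ (7,3),\ (6,4),\ (7,5).$$

Except for $(6,2)$, each has $\gcd(m,p)=1$. This list is the only use of $k\le8$.

Suppose $\gcd(m,p)=1$. Since $B$ has period $2\pi im$, (7) gives $B(\zeta+2\pi i)=B(\zeta)+O(1)$. Let $T(\sigma)$ be the mean of $Q_f$ over the $m$ roots of $R(t)=\sigma$ near 0. This symmetric function is holomorphic on a fixed full disc about 0, and

$$T(e^\zeta)=\frac1m\sum_{l=0}^{m-1}B(\zeta+2\pi il)=B(\zeta)+O(1).$$

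Thus $H=T\circ\sigma$ satisfies (8).

If $(n,m)=(6,2)$, then $\sigma^{1/2}$ is a polynomial. Remove from $\Omega$ two small fixed conjugate discs about $\pm i$. The map $\beta$ is defined on what remains, and it is univalent near each new boundary circle. By (7), $H=Q_f\circ\beta$ satisfies (8).

*Step 4: a new time variable.* Using $\alpha$, attach to $\Omega$ the exterior of the curve $\alpha(|w|=\Lambda)$, including $\infty$. Using $\beta$, attach the interior of $\beta(|w|=1/\Lambda)$. In the case $(6,2)$, fill each of the two extra holes in the same way, using $\beta$.

The result is a compact Riemann surface of genus zero. By the uniformization theorem, it has a unique global coordinate $t$ with $t=s+O(1/s)$ at infinity, where $s$ is the coordinate of the exterior piece. By uniqueness, $t$ commutes with complex conjugation. So the real parts of the exterior piece, the annulus, and the central disc form the real $t$-axis.

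Write $\varphi(t)$, $w(t)$, and $\psi(t)$ for the coordinates of these three pieces. Each piece extends across its boundary by a collar of fixed width. Normalized univalent maps on a fixed domain form a compact family, by Koebe's theorem. Apply this first to the exterior piece and then successively across the collars. It follows that each coordinate has derivative of modulus $\asymp1$ and extends holomorphically to a distance $\asymp1$ beyond its piece. The seams lie in a bounded region and have bounded length, and $\varphi(t)=t+O(1/t)$ uniformly.

Consider the function equal to $P_f\circ\varphi$ on the exterior piece, $H\circ w$ on the annulus, and $Q_f$ of the coordinate on each attached disc. By (8), its jumps are holomorphic and $O(1)$ near the seams. Adding the Cauchy integrals of the jumps makes it entire. These integrals vanish at infinity and, by moving the contours, are $O(1)$ on fixed neighborhoods of the pieces.

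The entire function grows at most like $|t|^{j-1}$, so it is a polynomial of degree less than $j$. Cauchy's estimates now give

$$(P_f\circ\varphi)^{(j)},\quad(H\circ w)^{(j)},\quad(Q_f\circ\psi)^{(j)}=O(1)\tag{9}$$

on the respective pieces.

*Step 5: return to the path.* Continue $\varphi$ as $\alpha\circ w$, and $\psi$ as $\beta\circ w$, over the real segments of the annulus. By (8) and Cauchy's estimates, (9) persists there. Put $X=x\circ\varphi$ on two rays and $Y=y\circ\psi$ on an interval. Their domains overlap in two segments of length $\asymp1$.

We have $(f_x-P_f)^{(l)}(s)=O(|s|^{j-l})$ and $\varphi^{(l)}(t)=O((1+|t|)^{1-l})$. With (9), the chain rule gives $\|X\|\lesssim1$, and likewise $\|Y\|\lesssim1$.

On the overlaps, $f_X-f_Y=O(1)$ by (8). By (2), its derivatives through order $j$ are also $O(1)$. By (6), on slightly smaller segments, $Y=X\circ\vartheta$ with $\vartheta(t)=t+O(1/M)$ and $\vartheta'\asymp1$. The derivatives of $f_X$ are $O(M)$, so hypothesis (ii) of Lemma 3.1 holds. The constraint attaining $M$ satisfies (i).

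Switching from $X$ to $Y$ on the first overlap, and back on the second, gives $z$. □

### 4.2 Removing all slowdowns on a short arc

Each use of Lemma 4.2 costs a constant factor. An induction on the multiplicity keeps the total cost bounded.

**Lemma 4.3** *Let $k\le8$, let $f$ be a constraint, and let $1\le n<j$ and $M\gtrsim1$. Let $x$ be a motion with $\|x\|\lesssim1$ and $v_x\lesssim V$. Let $I'\subset I$ be compact time intervals with $|I|\asymp1$ and $\operatorname{dist}(I',\partial I)\gtrsim1$. Suppose that*

(a) *$\operatorname{osc}_Jf_x\gtrsim M|J|^n$ for every interval $J\subset I$;*

(b) *$|f'|V\lesssim M$ on $x(I)$.*

*Then there are a motion $z$ with $\|z\|\lesssim1$ and an interval $I''$, with $I'\subset I''\subset I$, such that $v_z\asymp V$ on $x(I'')$ and $z\sim x$ off $x(I'')$.*

*Proof* We use induction on $n$. For $n=1$, take $z=x$.

Let $n\ge2$. It suffices to show that every sequence of instances satisfying the hypotheses uniformly has a subsequence satisfying the conclusion uniformly. We pass to subsequences freely.

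By (b) and (2), the derivatives of $f_x/M$ through order $j$ are bounded on $I$. We may therefore assume that $I$ and $I'$ converge, and that $(f_x-\text{const})/M\to F$ in $C^{j-1}$. By (a), the multiplicity of $F$ is everywhere at most $n$. So $F'$ has finitely many zeros in the limit of $I'$. Away from them, $|f_x'|\gtrsim M$ and $v_x\asymp V$ already.

It is enough to obtain the conclusion on a small fixed neighborhood of one zero $t_0$. The new motion is equivalent to $x$ near the other zeros, and equivalence preserves (a) and (b), so the zeros can be handled in turn.

If the multiplicity at $t_0$ is less than $n$, use (3) and the induction hypothesis. Otherwise, $f_x^{(n-1)}$ has a zero tending to $t_0$. Take it as time 0, and fix a small $\varepsilon$ with $|f_x^{(n)}|\asymp M$ on $[-2\varepsilon,2\varepsilon]\subset I$.

For a motion $y$ with $y(0)=x(0)$, put

$$\rho(y)=\max_{1\le l<n}\bigl(|f_y^{(l)}(0)|/M\bigr)^{1/(n-l)}.$$

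Let $\rho_0=\rho(x)$, which tends to 0. Let $\rho_1$ be the supremum of $\rho(y)$ over feasible $y$.

By (a) and (b), a feasible $y$ needs time $\gtrsim1$ to cross $x([\varepsilon,2\varepsilon])$. Hence (2) gives $|f_y^{(l)}|\lesssim M$ for $1\le l\le j$ while $y$ is in $x([-\varepsilon,\varepsilon])$. In particular, $\rho_1\lesssim1$. We claim that, for $|t|\le\varepsilon$ and a large constant $K$,

$$(|f'|V)(x(t))\lesssim M(\rho_0+\rho_1+|t|)^{n-1},\qquad |f_x'(t)|\gtrsim M|t|^{n-1}\ \text{ if }|t|\ge K\rho_0.\tag{10}$$

The second bound is Taylor's formula. For the first, put $s=\rho_0+\rho_1+|t|$, and let a feasible $y$ pass $x(t)$ at time $\tau$. If $|\tau|\le s$, Taylor's formula gives $|f_y'(\tau)|\lesssim Ms^{n-1}$. If $|\tau|>s$, apply (2) on the interval of length $s$ that has $\tau$ as an endpoint and lies between 0 and $\tau$. The oscillation of $f_y$ there is at most that of $f_x$ between 0 and $t$, which is $O(Ms^n)$. This proves (10).

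*Case 1: $\rho_1\lesssim\rho_0$.* By (10), $v_x\asymp V$ at $x(t)$ for $K\rho_0<|t|\le\varepsilon$. If $\rho_0=0$, continuity of the speeds covers $t=0$.

Otherwise, rescale by $\rho_0$ and replace $M$ by $M\rho_0^{n-j}\gtrsim1$. The normalized functions $(f_x-f_x(0))/M$ now converge to a polynomial of degree $n$. Its coefficient of $t^{n-1}$ is zero, and its coefficient of some $t^l$ with $1\le l\le n-2$ is nonzero. It therefore has no point of multiplicity $n$. Thus (a) holds on $[-2K,2K]$ with $n-1$ in place of $n$, and (b) follows from (10). Apply the induction hypothesis with $I'=[-K,K]$.

*Case 2: $\rho_1>0$ and $\rho_0/\rho_1\to0$.* Choose a feasible $y$ with $\rho(y)\ge\rho_1/2$. Rescale by $\rho_1$ and replace $M$ by $M\rho_1^{n-j}\gtrsim1$. The normalized limits of $f_x$ and $f_y$ have multiplicities $n$ and $m<n$ at 0. Lemma 4.2 gives a motion $z$, and $v_z\lesssim V$.

For a small fixed $\varepsilon'$, we have $z\sim y$ on $y([-\varepsilon',\varepsilon'])$. On this arc, $z$ satisfies (a) with exponent $m$, and (b) follows from (10). The induction hypothesis then achieves speed $\asymp V$ on $y([-\varepsilon'/2,\varepsilon'/2])$.

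The remaining points of the original arc $x([-\varepsilon,\varepsilon])$ have $|t|\gtrsim\rho_1$ in the original time. There $v_z\asymp v_x\asymp V$ by (10). □

### 4.3 Joining the short arcs

The arcs are chosen as in a Whitney covering [12], according to the following time scale. For a feasible $x$, put

$$\delta_x(t)=\max_f\max_{1\le l<j}|f_x^{(l)}(t)|^{1/(j-l)},\qquad\Delta(u)=\sup\{\delta_x(t):x\text{ feasible},\ x(t)=u\}.$$

Since $|f_x^{(l+1)}|\le\delta_x^{j-l-1}$, differentiating a term that attains the maximum shows that $\delta_x$ is 1-Lipschitz. The function $\Delta$ is finite by (2). It has a positive lower bound on each compact subset of $(0,1)$, because the path is regular.

**Lemma 4.4** *Let $0<u<1$. Choose a feasible $x$ with $x(0)=u$ and $\delta_x(0)\ge\Delta(u)/2$, and rescale so that $\delta_x(0)=1$. Put $a=2^{-k}$ and $I=[-2a,2a]$. Then, on $x(I)$, we have $\Delta\asymp1$ and $|f'|V\lesssim1$ for every constraint. Moreover, $|f_x^{(n)}|\ge1/2$ on $I$ for some constraint $f$ and some $1\le n<j$.*

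*Proof* On $I$ we have $1/2\le\delta_x\le2$. A derivative attaining $\delta_x(0)$ changes by at most $2a\cdot2^{k-2}=1/2$ from its value at 0. This proves the last assertion and the lower bound on $\Delta$. Also, every constraint has oscillation $O(1)$ on $x(I)$.

Let $y$ be feasible with $y(0)\in x(I)$, and put $D=\delta_y(0)$. Apply (2) to a constraint attaining $D$, on $[0,cD]$ and on $[-cD,0]$, with a small constant $c\le1/2$. Its oscillation on each interval is $\gtrsim D^j$.

If $D$ exceeds a suitable constant, $y$ must therefore leave $x(I)$ in both time directions within time $D/2$. It then passes $u$ with $\delta_y\ge D/2$, which forces $D\le2\Delta(u)\le4$. Thus $\Delta\lesssim1$ on $x(I)$. Finally, $|f'|V\le\Delta^{j-1}$. □

*Proof of Theorem 2.1* Measure the length of arcs by $\int du/V$. Every feasible motion spends at least this much time on an arc.

For each $u\in(0,1)$, take $x$ as in Lemma 4.4. By (3), Lemma 4.3 applies with $M=1$. It gives a motion $z_u$ with $\|z_u\|\lesssim1$ and speed $\asymp V$ on $x([-a,a])$.

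The arcs $x([-a,0])$ and $x([0,a])$ have length $\gtrsim1$, because some constraint oscillates by $\gtrsim1$ on each while $|f'|V\lesssim1$. So, for a constant $c>0$, their union contains the arc $U(u)$ extending a length $2c\Delta(u)$ to each side of $u$.

In the units of Lemma 4.4, two facts hold on $U(u)$. First, all derivatives $f_{z_u}^{(l)}$ with $1\le l\le j$ are $O(1)$, by (2). Second, on any subarc of length $\asymp1$, some $|f_{z_u}'|$ has supremum $\gtrsim1$. Indeed, $x$ spends time $\gtrsim1$ there, so some constraint oscillates by $\gtrsim1$ by (3), while $z_u$ spends time $\asymp1$.

Start at $u_0=1/2$ and step outwards in both directions, each step from $u_i$ having length $c\Delta(u_i)$. This gives an increasing sequence $(u_i)_{i\in\mathbb Z}$ tending to 0 and to 1. Neighboring values of $\Delta$ are comparable, so the arc

$$[u_i,u_{i+1}]\cap U(u_i)\cap U(u_{i+1})$$

has length $\asymp\Delta(u_i)$. On it, $z_{u_i}\sim z_{u_{i+1}}$. By the two facts above, Lemma 3.1 lets us switch there from one to the other.

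These arcs do not overlap. All the switches together give a function $z$ on an open time interval, with $\|z\|\lesssim1$ and $v_z\asymp V$ on $(0,1)$. The time interval is bounded because $\int du/V<\infty$.

Since $U(u)\subset[0,1]$, we have $\Delta(u)\to0$ at both ends. By (2), $|f_z^{(l)}|\lesssim\Delta(z)^{j-l}\to0$ there for $1\le l<j$. Hence $\eta\circ z$ extends by constants to a $C^{k-1,1}$ function, and so does $z$, because $\eta'\ne0$. Slowing $z$ down by a constant factor completes the proof. □

## 5 A counterexample under constraints of high order

In this section, we prove Theorem 2.2. The example corresponds to $(n,m)=(12,8)$ in Lemma 4.2, where neither construction of Step 3 is available.

### 5.1 Two polynomial curves that nearly coincide

Put $S(s)=s^6+s$ and $R(w)=w^4+w$. For large positive $\xi$, let $s(\xi)$ and $w(\xi)$ be the positive solutions of $S(s)=\xi$ and $R(w)=\xi$. They are convergent Laurent series in $\xi^{-1/6}$ and $\xi^{-1/4}$, respectively. Let $\operatorname{Res}$ denote the coefficient of $\xi^{-1}d\xi$ in an expansion at infinity.

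**Lemma 5.1** *There are real polynomials $P_1,P_2$ of degree at most 45 and $Q_1,Q_2$ of degree at most 30 such that*

$$P_i(s(\xi))-Q_i(w(\xi))=O(\xi^{-7/12}),\tag{11}$$

*and such that the polynomials $\lambda_i(c)=\operatorname{Res}\bigl[P_i(s)\,d\sqrt{\xi-c}\,\bigr]$ satisfy $\inf_{c\in\mathbb C}(|\lambda_1(c)|+|\lambda_2(c)|)>0$.*

*Proof* The pairs $(P,Q)$ of the stated degrees that satisfy (11) form a real vector space. It suffices to show that their polynomials $\lambda$ have no common complex zero. Indeed, we can then choose $\lambda_1\not\equiv0$ and a generic $\lambda_2$ that avoids its zeros. Two polynomials without a common zero satisfy the stated bound.

Suppose $c$ is a common zero, and put $\omega=\sqrt{\xi-c}$. Condition (11) says that the coefficients of $\xi^\alpha$ in $P(s)-Q(w)$ vanish for $\alpha\in\frac1{12}\mathbb Z$ with $-\frac12\le\alpha\le\frac{15}2$. So, on all pairs of the stated degrees, the functional $\operatorname{Res}[P\,d\omega]$ is a complex linear combination of these coefficients.

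The pair $(1,0)$ shows that $\alpha=0$ does not occur in this combination. Hence there is a finite combination $\mu$ of powers of $\xi$, with exponents at most $1/2$, such that

$$\operatorname{Res}[P(s)\,d(\omega-\mu)]=0\quad(\deg P\le45),\qquad\operatorname{Res}[Q(w)\,d\mu]=0\quad(\deg Q\le30).$$

Write the part of $\mu$ with exponents in $\frac14\mathbb Z$ as $\sum_{l\le2}a_lw^l$. The second identity gives $a_{-1}=\dots=a_{-30}=0$. Likewise, the part of $\omega-\mu$ with exponents in $\frac16\mathbb Z$ is $\sum_{l\le3}b_ls^l$, with $b_{-1}=\dots=b_{-45}=0$. Adding the coefficients at half-integer exponents, we obtain

$$\binom{1/2}{i}(-c)^i=[\xi^{1/2-i}]\,(a_1w+a_2w^2+b_1s+b_2s^2+b_3s^3)\qquad(0\le i\le8).\tag{12}$$

If $\xi=v^N+v$ and $\beta\neq0$, Lagrange inversion gives

$$[\xi^\beta]\,v^l=\frac{l}{N\beta}\binom{-\beta}{p},\qquad p=\frac{l-N\beta}{N-1},$$

when $p$ is a nonnegative integer, and zero otherwise. For $\beta=1/2-i$, the binomial coefficient is nonzero. Thus $w^l$ contributes to (12) exactly when $i\equiv2-l\pmod3$, and $s^l$ contributes exactly when $i\equiv3-l\pmod5$.

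For $i=8$ nothing contributes, so $c=0$. Then $i=3$ gives $a_2=0$, and $i=5$ gives $b_3=0$. But $i=0$ gives $a_2+b_3=1$, a contradiction. □

### 5.2 The tool path

*Proof of Theorem 2.2* Fix $k\ge91$, and suppose that a constant $C$ works for all instances of the stated kind. We use parameters $L$, $r$, and $K$, which tend to infinity in this order.

*Step 1: two motions.* Put $s_0=s(r)$, $w_0=w(r)$, and $\xi(u)=S(s_0(1+u^2))$. Let $x(t)=t$. Let $y$ be the odd increasing function defined by

$$\xi(y(t))=R(w_0(1+K^2t^2)).$$

It is analytic with $y'>0$, and $y'\to0$ at infinity. Put $h=1+v_y$ and

$$\eta(u)=\Bigl(\frac{\xi(u)}r,\ \ r^{7/12}P_1(s_0(1+u^2)),\ \ r^{7/12}P_2(s_0(1+u^2)),\ \ \int_0^u\frac{du'}{h(u')}\Bigr).$$

This path is analytic and regular, and $h$ expresses the velocity bound 1 on its fourth axis.

Along $x$, the first three coordinates are polynomials in $t$ of degree at most 90. Along $y$, the first is a polynomial of degree 8. The next two are polynomials of degree at most 60 plus $r^{7/12}E_i(\xi)$, where $E_i$ is the difference in (11).

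We have $E_i^{(l)}(\xi)=O(\xi^{-7/12-l})$. Along $y$, we also have $\xi\ge r$ and $d^l\xi/dt^l=O_K(\xi)$. So the $k$th time derivatives of the second and third coordinates are bounded by a constant $C_K$ independent of $r$.

*Step 2: rest-to-rest instances.* Restrict the path to $[-L,L]$, which an affine change of parameter turns into $[0,1]$. Fix a smooth $\gamma$ with $0\le\gamma'\le1$, with $\gamma(t)=t$ for $|t|\le1/2$, and with $\gamma(t)=\pm1$ for $\pm t\ge2$. Consider the motions

$$L\gamma(t/L)\qquad\text{and}\qquad y(L'\gamma(t/L')),\quad\text{where }y(L')=L.$$

Where they differ from $x$ and $y$, the $k$th derivatives of the first three coordinates are $O(L^{90-k})$ and $O(L'^{\,90-k})$, for fixed $r$ and $K$. Both motions are therefore feasible with a $k$th-order bound tending to 0 on the first axis and equal to $C_K$ on the next two. We take all the other $B_{ij}$ large enough.

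By assumption, there is a feasible motion with speed at least $h/(2C)$ on arcs that exhaust $\mathbb R$ as $L\to\infty$. Let it pass $u=0$ at time 0. The Arzelà–Ascoli theorem gives a limit $z_r:\mathbb R\to\mathbb R$ satisfying

$$\frac{h(z)}{2C}\le z'\le h(z)\quad\text{a.e.}\tag{13}$$

The first coordinate $Z_r=\xi(z_r)/r$ is a polynomial. Its degree is 12, since (13) makes $|z_r(t)|$ comparable to $|t|$. The next two coordinates give polynomials $\Pi_i$ of degree less than $k$, depending on $r$, with

$$P_i(s(rZ_r(t)))=\Pi_i(t)+O_K(r^{-7/12})\qquad(0\le t\le1).\tag{14}$$

Now let $r\to\infty$. Then $y(t)\to y_1(Kt)$ locally in $C^1$, where $y_1$ is the odd increasing solution of $(1+y_1^2)^3=(1+t^2)^2$. Write $v_1$ for its speed, which is bounded. Along a subsequence, $z_r$ converges to a solution $z$ of (13) with $h=1+Kv_1$. Moreover,

$$Z_r\to Z=(1+z^2)^6,$$

a real polynomial of degree 12 without real zeros.

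*Step 3: every zero of $Z$ has multiplicity at least three.* Apply Lemma 4.1 with the relation $S(s)=rZ_r(t)$, on relatively compact domains in the universal cover of $\mathbb C\setminus Z^{-1}(0)$. It shows that (14) persists under analytic continuation along any fixed curve that avoids the zeros of $Z$.

Suppose $t_0$ is a double zero, and take a small disc about it. For large $r$, $Z_r$ has exactly one critical point $t_r$ in the disc, and $c_r=rZ_r(t_r)=o(r)$. The function

$$\omega_r=\sqrt{rZ_r-c_r}$$

is holomorphic in the disc, and $\omega_r'=O(r^{1/2})$ on its boundary.

Integrate (14) against $d\omega_r$ over three turns of the boundary circle. The polynomial $\Pi_i$ contributes zero. Meanwhile, $\xi=rZ_r$ winds six times around 0, with $|\xi|$ comparable to $r$. Termwise integration of the series at infinity gives $\pm12\pi\sqrt{-1}\,\lambda_i(c_r)$ for the left side. Hence

$$\lambda_i(c_r)=O(r^{1/2-7/12})\to0\qquad(i=1,2),$$

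which contradicts Lemma 5.1. A simple zero is reduced to this case by the substitution $t=t_0+\tau^2$.

*Step 4: the limit $K\to\infty$.* The functions $z(t/K)$ satisfy (13) with $h=1/K+v_1$. A subsequence converges to a solution $z_\infty$ of (13) with $h=v_1$. Then $y_1^{-1}\circ z_\infty$ is bi-Lipschitz, so $|z_\infty(t)|$ is comparable to $|t|^{2/3}$ at infinity.

The polynomials $Z(t/K)$, of degree 12, therefore converge to the polynomial $(1+z_\infty^2)^6$, of degree 8. By Hurwitz's theorem, exactly four of their zeros, counted with multiplicity, tend to infinity. These zeros are nonreal and occur in conjugate pairs, so each has multiplicity at most two. This contradicts Step 3. □

## 6 Conclusion

Pointwise maximality of the feedrate is exact under acceleration constraints. For rest-to-rest motions on regular paths, it survives up to one absolute constant under jerk, jounce, and all further axis bounds through order eight. From order 91 on, it fails by an unbounded factor.

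Theorem 2.1 is an existence result. It gives neither a numerical value of $C$ nor an algorithm, and it does not assert that the time-optimal motion itself stays close to $V$ at every point. The best constant for jerk remains to be found, as does the first order at which no constant exists, which lies between 9 and 91.

## References

1. Fan W, Gao XS, Lee CH, Zhang K, Zhang Q (2013) Time-optimal interpolation for five-axis CNC machining along parametric tool path based on linear programming. Int J Adv Manuf Technol 69:1373–1388
2. Bobrow JE, Dubowsky S, Gibson JS (1985) Time-optimal control of robotic manipulators along specified paths. Int J Robot Res 4(3):3–17
3. Consolini L, Laurini M, Locatelli M, Minari A (2018) A solution of the minimum-time velocity planning problem based on lattice theory. arXiv:1809.01959
4. Spasojevic I, Murali V, Karaman S (2019) Asymptotic optimality of a time optimal path parametrization algorithm. arXiv:1904.04968
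5. Chen Y, Ding Y (2026) Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150
6. Pham H, Pham QC (2016) On the structure of the time-optimal path parameterization problem with third-order constraints. arXiv:1609.05307
7. Wang Y, Yan J, Hu C, Li Z (2026) Reachability-augmented dual dynamic programming for optimal path parameterization. arXiv:2605.19089
8. Consolini L, Locatelli M (2024) Is time-optimal speed planning under jerk constraints a convex problem? Automatica 169:111864
9. Fan W, Gao XS, Yan W, Yuan CM (2012) Interpolation of parametric CNC machine tool path under confined jounce. Int J Adv Manuf Technol 62:719–739
10. Laczkovich M, Preiss D (1985) α-variation and transformation into $C^n$ functions. Indiana Univ Math J 34:405–424
11. Duda J, Zajíček L (2011) Curves in Banach spaces which allow a $C^2$ parametrization. J Lond Math Soc 83:733–754
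12. Stein EM (1970) Singular integrals and differentiability properties of functions, Chapter VI. Princeton University Press, Princeton
13. Branner B, Fagella N (2014) Quasiconformal surgery in holomorphic dynamics. Cambridge University Press, Cambridge
14. Montel P (1927) Leçons sur les familles normales de fonctions analytiques et leurs applications. Gauthier-Villars, Paris
15. Roytwarf N, Yomdin Y (1997) Bernstein classes. Ann Inst Fourier 47:825–858
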